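\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}

\newcommand{\nd}{\noindent}
\newcommand{\e}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\rr}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\CC}{\mathcal C}
\newcommand{\EE}{\mathcal E}
\newcommand{\LL}{\mathcal L}
\newcommand{\M}{\mathcal M}
\newcommand{\PP}{\mathcal P}
\newcommand{\RR}{\mathcal R}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{When to Sell Two-Time-Scale Markov Chain Assets?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

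\begin{abstract}
We study the infinite-horizon problem of selling stocks whose return rates
follow an observed finite Markov chain with fast ticks and slow regimes.
As the tick scale $\e$ vanishes, the prices approach a switching geometric
Brownian motion, assumed to be nondegenerate and to grow in mean more slowly
than the discount rate. For any number of stocks and any convex Lipschitz
payoff, the value converges at rate $\e$. We identify the term of order $\e$
with no hypothesis on the free boundary. The formula holds at each initial point
for all but countably many transaction costs, and for every nonzero cost if the
payoff is positively homogeneous. It contains a timing premium given by the
support function of a polytope. For one stock with a positive cost and small
$\e$, the optimal rule sells only in the state of each regime with the least
expected future excess return, when these states are unique. If such a stock is
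sold in just one state of an irreducible chain, its threshold is found in
closed form. Two examples are worked out.
\end{abstract}

\section{Introduction}

In a Markov chain market, all randomness comes from the jumps of a finite chain;
see Norberg \cite{Norberg}. If the chain sets the return rate of a stock, the
price is piecewise differentiable and has short-lived momentum.
Dalang and Hongler \cite{DH} found the optimal time to sell such a stock for a
symmetric two-state chain. Zhang \cite{Zhang} treated an uptick state and a
downtick state with arbitrary jump rates. Both papers recover the selling
threshold of a geometric Brownian motion (GBM) when the jumps become fast.
Zhang closed by proposing models with a multi-scale structure in the sense of
Yin and Zhang \cite{YinZ}, in which long-term and short-term movements are
present together. This is the problem considered here.

Selling rules under a switching GBM were obtained by Guo and Zhang \cite{GuoZ}.
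Jiang and Pistorius \cite{JP} valued perpetual puts with many regimes by matrix
Wiener--Hopf factorization. The usual way to handle two time scales is to
aggregate the fast states and to use the solution of the limit problem.
Lv, Wu, Xiong and Zhang \cite{LWXZ} prove convergence to such a limit for the
stopping of one-dimensional switching diffusions. Kifer \cite{Kifer} bounds the
error of diffusion approximation for discrete-time Dynkin games by a small power
of the scale; his setting allows variable coefficients, mixing noise and
path-dependent payoffs. Expansions beyond the limit are known for European
claims; see Yin \cite{Yin} and Cotton \cite{Cotton}, where American claims are
computed on a grid. For American options under fast stochastic volatility,
Fouque, Papanicolaou and Sircar \cite{FPS} derived a correction by formal
asymptotics. Their correction vanishes on the exercise boundary, and its
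parameters are determined by European prices.

In this paper, we show that Markov chain assets behave differently, and we
determine what aggregation misses. We allow $d$ stocks, $m$ regimes and a convex
Lipschitz payoff, under nondegeneracy and discounting conditions. Let $\e\chi(i)$
be the excess log return still to be expected from the current tick $i$, to
leading order. If $i$ belongs to regime $k$, our main result
(Theorem~\ref{expansion}) is
\[
V^\e(x,i)=V(x,k)+\e\,\chi(i)\cdot\nabla V(x,k)
+\e\,E\Big(\int_0^{\tau^*}e^{-\rho t}\B V\,dt+e^{-\rho\tau^*}H\Big)+o(\e).
\]
Here $V$ and $\tau^*$ solve the limit problem, $\B$ is an explicit third-order
operator, and $H$ is the maximum of $-\chi(j)\cdot\nabla V$ over the states $j$
of the regime in which the sale occurs. At each initial point the formula can
fail for at most countably many transaction costs. It holds for every nonzero
cost in the case of a single stock, a basket, a pair, or the best of several
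stocks. The term $H$ is a premium for timing the sale, and an explicit rule
collects it (Theorem~\ref{nearly}).

We also obtain exact statements for linear payoffs and positive costs.
When $\e$ is small, there is no sale, at any price, in a state whose $\chi(i)$
is interior to the convex hull of the $\chi(j)$ of its regime. For one stock
this leaves at most one selling state per regime if the minimizers of $\chi$ are
unique (Theorem~\ref{regions}), and that state need not be the steepest
downtick. For a stock driven by any irreducible finite chain, we characterize
when there is a single selling state and then give the threshold as a finite
product (Theorem~\ref{closed}). This contains the closed-form threshold of
\cite{Zhang}.

The difficulty is that the correction involves third derivatives of $V$, while
the second derivatives already jump across a free boundary about which we assume
nothing. We use perturbed test functions \cite{Kushner}, mollification as in
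Krylov \cite{Krylov}, and the occupation measures of Cho and Stockbridge
\cite{CS}. Square integrability estimates for derivatives of the value function
were used by Lamberton \cite{Lamberton} for one-dimensional random walks. The
new ingredient is an energy inequality (Lemma~\ref{energy}) that holds along the
Markov chain price up to an arbitrary stopping time. It bounds the third
derivatives by the loss that the same stopping time incurs by waiting too long.

The model is set up in \S2. The expansion is proved in \S3. Selling rules and
examples are the subject of \S4, and \S5 concludes. Four auxiliary lemmas are
collected in the appendix.

\section{Problem Formulation}

Let $\al_t$ be a Markov chain on a finite set $\M$, partitioned into regimes
$\M_1,\dots,\M_m$, with generator
\[
Q^\e=\e^{-2}\wt Q+\wh Q,\qquad \wt Q=\diag(\wt Q^1,\dots,\wt Q^m).
\]
Here $\wt Q^k$ is an irreducible generator on $\M_k$, with stationary
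distribution $(\nu_i)_{i\in\M_k}$, and $\wh Q$ is any generator on $\M$.
Put $\theta_t=k$ when $\al_t\in\M_k$. Given $f,b:\M\to\rr^d$, the prices satisfy
\[
\frac{dS^n_t}{S^n_t}=\Big(\frac{f^n(\al_t)}{\e}+b^n(\al_t)\Big)dt,
\qquad n=1,\dots,d .
\]
Stopping times refer to the filtration of $\al_t$. It is also the filtration of
the prices if the return vectors of the states are distinct. We work with the
vector $X_t$ of log prices. For a payoff $g$ and a transaction cost $K\in\rr$,
let $G(x)=g(e^{x_1},\dots,e^{x_d})-K$ and
\[
J^\e(x,i,\tau)=E_{x,i}\,e^{-\rho\tau}G(X_\tau),\qquad
V^\e(x,i)=\sup_\tau J^\e(x,i,\tau).
\]
Terms containing $e^{-\rho\tau}$ are taken to be zero on $\{\tau=\infty\}$.

Let $\Pi$ be the matrix that averages over each regime with the weights $\nu_i$,
and define
\[
R=\int_0^\infty(e^{t\wt Q}-\Pi)\,dt,\qquad \chi=Rf .
\]
Then $\wt QR=\Pi-I$ and $\Pi R=R\Pi=0$. The averaged coefficients are
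\[
a_k=\sum_{i\in\M_k}\nu_i\big(f\chi^{\top}+\chi f^{\top}\big)(i),\quad
\bar b_k=\sum_{i\in\M_k}\nu_ib(i),\quad
\bar q_{kl}=\sum_{i\in\M_k}\sum_{j\in\M_l}\nu_i\wh q_{ij},
\]
and $\bar Q=(\bar q_{kl})$. We assume the following throughout.

\begin{itemize}
\item[ ]{\bf (A1)} $\Pi f=0$, and $\{f(i):i\in\M_k\}$ spans $\rr^d$ for each $k$;
\item[ ]{\bf (A2)} $\rho>0$, and for each $n$ the eigenvalues of
$\bar Q+\diag_k(\bar b^n_k+a_k^{nn}/2)$ have real parts less than $\rho$;
\item[ ]{\bf (A3)} $g$ is convex and Lipschitz on $(0,\infty)^d$.
\end{itemize}

Under (A1) we have $\wt Q\chi=-f$, and therefore
$y^\top a_ky=\sum_{i,j\in\M_k}\nu_i\wt q_{ij}\,(y\cdot(\chi(j)-\chi(i)))^2$.
This vanishes only if $y\cdot\chi$ is constant on $\M_k$, which forces
$y\cdot f=0$ there. Hence $a_k$ is positive definite.

In the limit problem, $\bar\theta_t$ is a chain with generator $\bar Q$ and
$dY_t=\bar b_{\bar\theta_t}dt+a_{\bar\theta_t}^{1/2}dW_t$, where $W_t$ is an
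independent Brownian motion. Set
\[
V(x,k)=\sup_\tau E_{x,k}\,e^{-\rho\tau}G(Y_\tau),\qquad
\Gamma=\{V=G\},\qquad \CC=\{V>G\}.
\]
We write $\Gamma_k,\CC_k\subset\rr^d$ for the sections of these sets, $\tau^*$
for the entry time of $(Y_t,\bar\theta_t)$ into $\Gamma$, and
$\Gamma^\e_i=\{x:V^\e(x,i)=G(x)\}$.

Let $w(x)=1+\sum_ne^{x_n}$. Below, $\e$ is sufficiently small, and $c,C$ are
positive constants independent of $\e$, of the initial point, and of the stopping
time. Condition (A3) gives $|G|\le Cw$ and
\begin{equation}\label{G}
\begin{array}{l}
|G(x+z)-G(x)|\le C|z|e^{|z|}w(x),\\[3pt]
G(x+z)+G(x-z)-2G(x)\ge-C|z|^2e^{|z|}w(x).
\end{array}
\end{equation}
The increments of $X_t$ and $Y_t$ do not depend on $x$. So, by
Lemma~\ref{moments} in the appendix, $V^\e$ and $V$ satisfy the same bounds.
That lemma also shows that the discounted rewards are continuous on $[0,\infty]$
and have integrable suprema. The general theory \cite[Chapter 3]{Shiryaev} thus
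applies to both problems: the entry time of the stopping region is optimal, and
the discounted value is a supermartingale and is a martingale up to that time.

Write $V_K$ to display the cost. Call $K$ {\em regular} at $(x,k)$ if the convex
function $K'\mapsto V_{K'}(x,k)$ is differentiable at $K$. At each point, all but
countably many costs are regular. If $g$ is positively homogeneous of degree one,
then
\[
V_{\la K}(x,k)=\la V_K\big(x-(\log\la)(1,\dots,1),k\big),\qquad\la>0 .
\]
Since $V_K(\cdot,k)\in C^1$ by Lemma~\ref{regularity}, every $K\ne0$ is then
regular at every point.

\section{HJB Equations}

The discounted generators of $(X_t,\al_t)$ and $(Y_t,\bar\theta_t)$ are
\[
\begin{array}{l}
\A^\e=\e^{-2}\wt Q+\e^{-1}A_1+A_2,\qquad
A_1=f\cdot\nabla,\quad A_2=b\cdot\nabla+\wh Q-\rho,\\[4pt]
\LL=\tfrac12a_k:D^2+\bar b_k\cdot\nabla+\bar Q-\rho .
\end{array}
\]
The corresponding HJB equations are
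\[
\min\{-\A^\e V^\e,\,V^\e-G\}=0,\qquad \min\{-\LL V,\,V-G\}=0 .
\]
Regard a smooth function $u(x,k)$ as a function of $(x,i)$ that is constant on
each regime. Put $\PP u=u+\e u_1+\e^2u_2+\e^3u_3$, where
\[
u_1=RA_1u=\chi\cdot\nabla u,\quad u_2=R(A_1u_1+A_2u),\quad u_3=R(A_1u_2+A_2u_1).
\]
Using $\wt QR=\Pi-I$, $\Pi f=0$ and $\Pi(A_1u_1+A_2u)=\LL u$, we obtain
\begin{equation}\label{ptf}
\A^\e\PP u=\LL u+\e\B u+\e^2\RR u,
\end{equation}
with $\RR u=A_1u_3+A_2u_2+\e A_2u_3$ and
\[
\B=\Pi\,(A_1RA_1RA_1+A_1RA_2+A_2RA_1).
\]
Only $\wh Q$ links different regimes. Thus $\B u(x,k)$ involves only first
derivatives of $u(\cdot,l)$ for $l\neq k$. Moreover, with
$|u|_r(x)=\sum_{j\le r}\max_l|D^ju(x,l)|$ and $i\in\M_k$,
\begin{equation}\label{BR}
\begin{array}{l}
|\B u(x,k)|\le C\big(|D^3u(x,k)|+|u|_2(x)\big),\\[3pt]
|\RR u(x,i)|\le C\big(|D^4u(x,k)|+|u|_3(x)\big).
\end{array}
\end{equation}

The natural approximation $V+\e\chi\cdot\nabla V$ fails to dominate $G$ on
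$\Gamma$. Its largest deficit within a regime is $\e H$, where
\[
H(x,k)=\max_{j\in\M_k}\big(-\chi(j)\cdot\nabla V(x,k)\big).
\]
This suggests adding $\e U$, with $U=H$ on $\Gamma$ and $\LL U=-\B V$ on $\CC$.
Accordingly, we define
\begin{equation}\label{U}
U(x,k)=E_{x,k}\Big(\int_0^{\tau^*}e^{-\rho t}\B V(Y_t,\bar\theta_t)\,dt
+e^{-\rho\tau^*}H(Y_{\tau^*},\bar\theta_{\tau^*})\Big).
\end{equation}
By Lemma~\ref{regularity}, $\B V$ is continuous on $\CC$. Its integrability is
part of Theorem~\ref{expansion}. The cost of selling in a state $i\in\M_k$
instead of the best one is measured by
\[
\kappa(x,i)=H(x,k)+\chi(i)\cdot\nabla V(x,k)\ge0 .
\]

\subsection*{An energy inequality}

Fix $\eta\in(0,1]$ and put $\de=\eta\sqrt\e$, with $\e$ so small that
$\e\le\de\le1/2$. Constants that depend on $\eta$ are written $C_\eta$. We use
two probability densities on $\rr^d$. The first, $\phi^+$, is proportional to
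$\exp(-\sqrt{1+|y|^2})$. The second, $\phi^-$, is smooth, even and supported in
the unit ball. For either one, let $\phi_\de(y)=\de^{-d}\phi(y/\de)$ and
\[
v=\phi_\de*V,\qquad \mu=-\LL v=\phi_\de*(-\LL V).
\]
Lemma~\ref{regularity} gives $\mu\ge0$ and
\begin{equation}\label{v}
|v-V|\le C\de^2w,\quad |\nabla v-\nabla V|\le C\de w,\quad
|D^jv|\le C\de^{2-j}w\quad(2\le j\le8).
\end{equation}
Define $F\ge0$ and $\psi$ by
\[
F^2=\sum_{j=0}^2\de^{2j}|D^{3+j}v|^2,\qquad \psi=\sum_{j=0}^4\de^j|D^j\mu|,
\]
and write $\av{u}_\tau=E_{x,i}\int_0^\tau e^{-\rho t}u(X_t,\al_t)\,dt$.

\begin{lem}\label{energy}
For either kernel and every stopping time $\tau$,
\[
\av{F^2/w}_\tau\le C_\eta\big(w(x)+\e^{-1}\av{\psi}_\tau\big).
\]
\end{lem}

\nd{\it Proof.}
Let $\zeta=(D^2v,\de D^3v,\de^2D^4v)$, regarded as a vector with entries
$\zeta_r$, and let $\EE=|\zeta|^2/w$. Then $|D\zeta|=F$. By (\ref{v}) and
$|D^j(1/w)|\le C/w$,
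\begin{equation}\label{zeta}
|D^j\zeta|+|D^j\EE|\le C\de^{-j}w,\qquad 0\le j\le4 .
\end{equation}
Let $L_k=\frac12a_k:D^2+\bar b_k\cdot\nabla$. The operator $\LL$ commutes with
derivatives, and $\LL-L_k$ has order zero. So $|L_k\zeta|\le\de^{-2}\psi+Cw$.
Since $a_k$ is positive definite, $L_k|\zeta|^2\ge cF^2+2\zeta\cdot L_k\zeta$.
The remaining terms of $\LL\EE$ are bounded by $C(F+w)$. Therefore
\begin{equation}\label{LE}
\LL\EE\ge cF^2/w-C(\de^{-2}\psi+F+w).
\end{equation}

The bound (\ref{zeta}) for $D^3\EE$ is too weak, and we improve it. First,
$|D\zeta||D^2\zeta|\le C\de^{-2}wF$. If $\zeta_r$ is an entry of $D^2v$, then
$|\zeta_r|\le Cw$ and $|D^3\zeta_r|\le\de^{-2}F$. If it is any other entry, then
$|\zeta_r|\le\de F$ and $|D^3\zeta_r|\le C\de^{-3}w$. In both cases
$|\zeta_r||D^3\zeta_r|\le C\de^{-2}wF$. Terms of $D^3\EE$ in which a derivative
falls on $1/w$ are at most $C\de^{-2}w$. Hence
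\[
|D^3\EE|\le C\de^{-2}(F+w).
\]
Since $\e\de^{-2}=\eta^{-2}$, it follows from (\ref{BR}) and (\ref{zeta}) that
$|\e\B\EE+\e^2\RR\EE|\le C_\eta(F+w)$. Combine this with (\ref{ptf}) and
(\ref{LE}), and absorb the term linear in $F$, to get
\[
\A^\e\PP\EE\ge \tfrac c2F^2/w-C_\eta(\e^{-1}\psi+w).
\]
Finally, $|\PP\EE|\le Cw$ because $\e\le\de$. Dynkin's formula and
Lemma~\ref{moments} complete the proof. \hfill$\Box$

\medskip
Next we apply Dynkin's formula to $\PP v$. By (\ref{BR}) and (\ref{v}),
\[
|\PP v-V-\e\chi\cdot\nabla V|\le C\de^2w,\qquad |\RR v|\le C\de^{-1}(F+w).
\]
Also $V+\e\chi\cdot\nabla V=G+(V-G)+\e\kappa-\e H$. Consequently, for $i\in\M_k$
and every $\tau$,
\begin{equation}\label{master}
J^\e(x,i,\tau)+\Lambda(\tau)
=V(x,k)+\e\chi(i)\cdot\nabla V(x,k)+\e I(\tau)+{\rm err}(\tau),
\end{equation}
where
\[
\begin{array}{l}
\Lambda(\tau)=\av{\mu}_\tau+Ee^{-\rho\tau}(V-G+\e\kappa)(X_\tau,\al_\tau),\\[4pt]
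I(\tau)=\av{\B v}_\tau+Ee^{-\rho\tau}H(X_\tau,\theta_\tau),\\[4pt]
|{\rm err}(\tau)|\le C\eta^2\e\,w(x)+C\e^2\de^{-1}\av{F+w}_\tau .
\end{array}
\]
Each term of $\Lambda(\tau)$ is nonnegative. By (\ref{BR}), Lemma~\ref{moments}
and the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
|I(\tau)|+\av{F+w}_\tau\le Cw(x)+C\big(w(x)\av{F^2/w}_\tau\big)^{1/2}.
\end{equation}

\subsection*{Upper bound: the kernel $\phi^+$}

We have $|D^j\phi^+|\le C\phi^+$ for $j\le4$, and $-\LL V\ge0$. So
$\psi\le C\mu$, and Lemma~\ref{energy} gives
\begin{equation}\label{energy+}
\av{F^2/w}_\tau\le C_\eta\big(w(x)+\e^{-1}\Lambda(\tau)\big).
\end{equation}
In view of (\ref{CS}), the last three terms of (\ref{master}) total at most
$C_\eta\e w(x)+C_\eta(\e w(x)\Lambda(\tau))^{1/2}$. Hence, for every $\tau$,
\begin{equation}\label{upper}
J^\e(x,i,\tau)+\tfrac12\Lambda(\tau)\le V(x,k)+C_\eta\e\,w(x).
\end{equation}

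\subsection*{Lower bound: the kernel $\phi^-$}

Consider the following selling time $\tau^\e_\eta$. First wait until
\[
\sigma=\inf\{t\ge0:\dist(X_t,\Gamma_{\theta_t})\le\eta\sqrt\e\},
\]
where $\dist(\cdot,\emptyset)=\infty$. Then choose a state
$j\in\M_{\theta_\sigma}$ that minimizes
$\chi(j)\cdot\nabla V(X_\sigma,\theta_\sigma)$, breaking ties in a fixed order.
Sell as soon as the chain is in $j$ or changes regime.

Before time $\sigma$ we have $\mu=\psi=0$, because $\LL V=0$ on $\CC$. Thus
\begin{equation}\label{energy-}
\av{F^2/w}_\sigma\le C_\eta w(x).
\end{equation}
By (\ref{touch}) in Lemma~\ref{regularity}, $\Lambda(\sigma)\le C\e w(x)$. So
(\ref{master}) and (\ref{CS}) give
\begin{equation}\label{Jsigma}
|J^\e(x,i,\sigma)-V(x,k)|\le C_\eta\e\,w(x).
\end{equation}
If $\dist(y,\Gamma_l)\le\de$, Lemma~\ref{regularity} also yields
\[
G(y+z)\ge V(y,l)+z\cdot\nabla V(y,l)-C(\de^2+|z|^2)e^{|z|}w(y).
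\]
Use this with $y=X_\sigma$, the strong Markov property, and Lemma~\ref{waiting}.
We find
\[
J^\e(x,i,\tau^\e_\eta)\ge Ee^{-\rho\sigma}(V+\e\kappa)(X_\sigma,\al_\sigma)-C\de^2w(x).
\]
The expectation on the right equals $J^\e(x,i,\sigma)+\Lambda(\sigma)$. Therefore
\begin{equation}\label{lower}
J^\e(x,i,\tau^\e_\eta)\ge V(x,k)+\e\chi(i)\cdot\nabla V(x,k)+\e I(\sigma)
-(C\eta^2\e+C_\eta\e^{3/2})w(x),
\end{equation}
and $|I(\sigma)|\le C_\eta w(x)$. Taking $\eta=1$ in (\ref{upper}) and
(\ref{lower}), we arrive at the following rate.

\begin{thm}\label{rate}
Assume {\rm (A1)--(A3)}. For every $K$ and all small $\e$,
\[
|V^\e(x,i)-V(x,k)|\le C\e\,w(x),\qquad x\in\rr^d,\ i\in\M_k .
\]
\end{thm}

We now identify the first-order term.

\begin{thm}\label{expansion}
Assume {\rm (A1)--(A3)}, and let $K$ be regular at $(x,k)$. Then the expectation
{\rm (\ref{U})} converges absolutely, and for $i\in\M_k$,
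\begin{equation}\label{main}
V^\e(x,i)=V(x,k)+\e\big(\chi(i)\cdot\nabla V(x,k)+U(x,k)\big)+o(\e).
\end{equation}
If $g$ is positively homogeneous of degree one and $K\neq0$, then
{\rm (\ref{main})} holds everywhere, locally uniformly in $x$.
\end{thm}

\nd{\it Proof.}
We start the process at points $x^\e\to x$; this also gives the local uniformity.
All limits may be taken along any sequence $\e\to0$.

Fix $\eta$ and either kernel. We claim that $I(\tau^\e)\to U(x,k)$ whenever
$J^\e(x^\e,i,\tau^\e)\to V(x,k)$ and $\av{F^2/w}_{\tau^\e}$ is bounded.
Let $\omega^\e\Rightarrow\omega^*$ and $\pi^\e\Rightarrow\pi^*$ be the measures
in Lemma~\ref{measures}, so that
\[
I(\tau^\e)=\omega^\e(\B v)+\pi^\e(H),\qquad U(x,k)=\omega^*(\B V)+\pi^*(H).
\]
The function $H$ is continuous, $|H|\le Cw$, and $\pi^\e(w^p)$ is bounded for the
exponent $p>1$ of Lemma~\ref{moments}. Hence $\pi^\e(H)\to\pi^*(H)$.

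Put $q=2p/(1+p)\in(1,p)$. H\"older's inequality gives
\[
\omega^\e(F^q)\le\omega^\e(F^2/w)^{q/2}\,\omega^\e(w^p)^{1-q/2}.
\]
Since $|\B v|\le C(F+w)$, the numbers $\omega^\e(|\B v|^q)$ have a finite bound
$N$. Let $\xi$ be continuous with compact support in $\CC$ and $0\le\xi\le1$.
By Lemma~\ref{regularity} and the exponential decay of the kernel and its
derivatives, $\B v\to\B V$ uniformly on the support of $\xi$. Thus
$\omega^\e(\xi\B v)\to\omega^*(\xi\B V)$ and $\omega^*(\xi|\B V|^q)\le N$.
Moreover,
\[
\limsup_{\e\to0}|\omega^\e((1-\xi)\B v)|\le N^{1/q}\,\big(\omega^*(1-\xi)\big)^{1-1/q}.
\]
The measure $\omega^*$ is carried by the open set $\CC$. Letting $\xi$ increase
to the indicator of $\CC$ proves both the absolute convergence and the claim.

Now let $\tau^\e$ be any stopping times with
$J^\e(x^\e,i,\tau^\e)\ge V(x^\e,k)-O(\e)$, and use $\phi^+$. By (\ref{upper}),
$\Lambda(\tau^\e)=O(\e)$. By (\ref{energy+}), the claim applies. Let $\e\to0$
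and then $\eta\to0$ in (\ref{master}) to obtain
\begin{equation}\label{limsup}
\begin{split}
\limsup_{\e\to0}\Big(\frac{J^\e(x^\e,i,\tau^\e)-V(x^\e,k)}{\e}
&+Ee^{-\rho\tau^\e}\kappa(X_{\tau^\e},\al_{\tau^\e})\Big)\\
&\le\chi(i)\cdot\nabla V(x,k)+U(x,k).
\end{split}
\end{equation}
By Theorem~\ref{rate}, this covers the optimal times, and so gives the upper
bound in (\ref{main}).

With $\phi^-$, the claim applies to $\sigma$ by (\ref{energy-}) and
(\ref{Jsigma}). Then (\ref{lower}) gives
\begin{equation}\label{liminf}
\liminf_{\e\to0}\frac{J^\e(x^\e,i,\tau^\e_\eta)-V(x^\e,k)}{\e}
\ge\chi(i)\cdot\nabla V(x,k)+U(x,k)-C\eta^2w(x).
\end{equation}
Since $\eta$ is arbitrary, the lower bound follows. \hfill$\Box$

\begin{rem}
{\rm If $\nabla V(x,k)\ne0$, then $\chi(i)\cdot\nabla V(x,k)$ is not constant on
$\M_k$, by (A1). So the rate in Theorem~\ref{rate} cannot be improved.}
\end{rem}

\section{Verification Theorems and Numerical Examples}

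We first verify that $\tau^\e_\eta$ captures the first-order term, and that a
rule cannot do so without selling in the right states.

\begin{thm}\label{nearly}
Assume {\rm (A1)--(A3)}, let $K$ be regular at $(x,k)$, and let $i\in\M_k$. Then
\[
\limsup_{\e\to0}\e^{-1}\big(V^\e(x,i)-J^\e(x,i,\tau^\e_\eta)\big)\le C\eta^2w(x).
\]
In particular, the loss is $o(\e)$ if $\eta=\eta(\e)\to0$ slowly enough. On the
other hand, every family of stopping times $\tau^\e$ satisfies
\begin{equation}\label{regret}
V^\e(x,i)-J^\e(x,i,\tau^\e)\ge
\e\,Ee^{-\rho\tau^\e}\kappa(X_{\tau^\e},\al_{\tau^\e})-o(\e).
\end{equation}
\end{thm}

\nd{\it Proof.}
The first assertion follows from (\ref{main}) and (\ref{liminf}). Along a
sequence on which the left side of (\ref{regret}) is $O(\e)$, use (\ref{main})
and (\ref{limsup}). Along a sequence on which its ratio to $\e$ tends to
infinity, (\ref{regret}) holds because the expectation is at most $Cw(x)$.
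\hfill$\Box$

\medskip
Next we describe the exact selling regions. Let $P_k$ be the convex hull of
$\{\chi(j):j\in\M_k\}$.

\begin{thm}\label{regions}
Assume {\rm (A1)} and {\rm (A2)}. Let $K>0$ and $g(s)=\sum_nc_ns_n$ with all
$c_n\ne0$, and let $i\in\M_k$.
\begin{itemize}
\item[\rm(a)] If $\chi(i)$ is an interior point of $P_k$, then
$\Gamma^\e_i=\emptyset$ for all small $\e$.
\item[\rm(b)] If $x$ is a limit of points of $\Gamma_i^\e$ along a sequence
$\e\to0$, then $x\in\Gamma_k$ and $i$ minimizes $\chi(\cdot)\cdot\nabla G(x)$ on
$\M_k$. Conversely, if $x\in\Gamma_k$ and $i$ is the unique minimizer, then
$\dist(x,\Gamma^\e_i)\to0$.
\item[\rm(c)] Let $d=1$ and $g(s)=s$, and suppose that $\chi$ has a unique
minimizer $i_k$ on each $\M_k$. Then $\Gamma_k=[x_k,\infty)$ with $x_k\le\infty$.
For all small $\e$,
\[
\inf\{t\ge0:\ \al_t=i_k\mbox{ and }X_t\ge x^\e_k\mbox{ for some }k\}
\]
is an optimal selling time, for thresholds $x_k^\e\le\infty$ with
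$x^\e_k\to x_k$. Selling in any other state is never optimal.
\end{itemize}
\end{thm}

\nd{\it Proof.}
Let $x\in\Gamma^\e_i$ and $j\in\M_k$. Selling at once is at least as good as
waiting for the time $T$ of Lemma~\ref{waiting}. By that lemma and Taylor's
formula,
\[
G(x)\ge G(x)+\e(\chi(i)-\chi(j))\cdot\nabla G(x)-C\e^2w(x).
\]
Also $G(x)=V^\e(x,i)\ge0$, so $\sum_n|c_n|e^{x_n}\ge K$ and
$w(x)\le C|\nabla G(x)|$. Hence
\begin{equation}\label{face}
\chi(i)\cdot\nabla G(x)\le\min_{j\in\M_k}\chi(j)\cdot\nabla G(x)+C\e|\nabla G(x)| .
\end{equation}
This is impossible if $P_k$ contains a ball about $\chi(i)$ of radius greater
than $C\e$, which proves (a).

The first part of (b) follows from (\ref{face}) and Theorem~\ref{rate}. For the
converse, apply Lemma~\ref{measures} to the optimal times started at $(x,i)$.
Here $\tau^*=0$, so $\pi^*$ is the unit mass at $(x,k)$. Thus there are
$j^\e\in\M_k$ and $x^\e\in\Gamma^\e_{j^\e}$ with $x^\e\to x$. By (\ref{face}),
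$j^\e=i$ for small $\e$.

For (c), the identity $\la s-K=\la(s-K)+(\la-1)K$ gives
\[
V^\e(x+\log\la,i)\le\la V^\e(x,i)+(\la-1)K,\qquad\la\ge1 .
\]
So each $\Gamma^\e_i$ is empty or is a closed half-line in $[\log K,\infty)$.
The same is true of $\Gamma_k$. Inequality (\ref{face}) excludes every $i\ne i_k$
for small $\e$, and (b) gives $x^\e_k\to x_k$. \hfill$\Box$

\medskip
The rule obtained by aggregation is therefore suboptimal at first order.

\begin{cor}
In the setting of Theorem~{\rm\ref{regions}(c)}, let
$\sigma_0=\inf\{t:X_t\in\Gamma_{\theta_t}\}$. If $i\in\M_k$ and $x<x_k<\infty$,
then
\[
\liminf_{\e\to0}\e^{-1}\big(V^\e(x,i)-J^\e(x,i,\sigma_0)\big)>0 .
\]
\end{cor}

\nd{\it Proof.}
Suppose the ratio tends to zero along a sequence. Then Lemma~\ref{measures}
applies to $\sigma_0$. The measure $\pi^*$ has an atom at $(x_k,k)$, since $Y_t$
can reach $x_k$ before the regime changes. Regime changes occur at a bounded
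rate. So the sales that they cause within distance $r$ of $x_k$ have
$\pi^\e$-mass at most $C\omega^\e(|y-x_k|\le r)$, and this tends to zero as
$\e\to0$ and then $r\to0$. Hence a mass bounded away from zero comes from $X_t$
rising to $x_k$ in regime $k$. Almost surely this happens in a state with
positive return. That state is not $i_k$, because $f(i_k)=-\wt Q\chi(i_k)<0$.
Since $\kappa(x_k,j)=(\chi(j)-\chi(i_k))e^{x_k}>0$ for the other $j\in\M_k$, we
contradict (\ref{regret}). \hfill$\Box$

\medskip
When there is only one selling state, the problem can be solved exactly, and no
small parameter is needed. Let $Q=(q_{ij})$ be an irreducible generator on a
finite set with at least two states. Let $dS_t/S_t=r(\al_t)dt$, take the payoff
$S_t-K$, and write $\mathcal V(s,i)$ for the value when $S_0=s$. Fix a state $j$.
Put $M(\beta)=\rho I-Q-\beta\diag(r)$, and let $M_j(\beta)$ be this matrix with
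row and column $j$ deleted. Let $\beta_n$ and $\gamma_n$ be the zeros of $\det M$
and $\det M_j$ with positive real part, counted with multiplicity. Define
\[
h=M_j(1)^{-1}(q_{ij})_{i\ne j},\qquad
\Phi(\beta)=\frac{\prod_n(1-\beta/\gamma_n)}{\prod_n(1-\beta/\beta_n)} .
\]

\begin{thm}\label{closed}
Let $K>0$ and $\rho>0$, and let the eigenvalues of $Q+\diag(r)$ have real parts
less than $\rho$. The selling regions of all states $i\neq j$ are empty if and
only if every entry of $h$ is at least $1$. In this case it is optimal to sell
when $\al_t=j$ and $S_t\ge s^*$, where
\begin{equation}\label{product}
s^*=K\prod_n\frac{\beta_n}{\beta_n-1}\prod_n\frac{\gamma_n-1}{\gamma_n}.
\end{equation}
If moreover the $\beta_n$ are simple, then for $s\le s^*$,
\[
\mathcal V(s,j)=K\sum_n\frac{C_n}{\beta_n-1}\Big(\frac s{s^*}\Big)^{\beta_n},
\qquad C_n=\lim_{\beta\to\beta_n}(1-\beta/\beta_n)\Phi(\beta).
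\]
\end{thm}

\nd{\it Proof.}
The proof of Lemma~\ref{moments} applies with the matrix $M(p)$. So the entry
time of the stopping region is optimal, and each selling region is empty or a
half-line as before. Let $T$ be the hitting time of $j$. By the Feynman--Kac
formula, $e^{-tM(\beta)}$ and $e^{-tM_j(\beta)}$ decay exponentially for
$0\le\re\beta\le1$. Both matrices are thus invertible in this strip, and
\[
E_i\,e^{-\rho T}(S_T/S_0)^\beta=\big(M_j(\beta)^{-1}(q_{lj})_{l\neq j}\big)_i,
\qquad i\ne j .
\]
If $h_i\ge1$, waiting until $T$ yields $sh_i-KE_ie^{-\rho T}>s-K$. So the
condition is sufficient.

Suppose now that $j$ is the only selling state. Start in $j$, kill the process at
rate $\rho$, and observe $\log(S_t/S_0)$ with the clock that runs only while
$\al_t=j$. The excursions from $j$ are independent and identically distributed.
We therefore see a L\'evy process $L$, with drift $r(j)$ and compound Poisson
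jumps, killed at an independent exponential time $\ell$. Moreover,
$E(e^{\beta L_t};t<\ell)=e^{-t\Psi(\beta)}$ in the strip, where by Schur's formula
\[
\Psi(\beta)=\rho-q_{jj}-\beta r(j)-\sum_{i\ne j}q_{ji}E_i\,e^{-\rho T}(S_T/S_0)^\beta
=\frac{\det M(\beta)}{\det M_j(\beta)} .
\]
Since $1/\Psi=(M^{-1})_{jj}$, both $\Psi(1)$ and the killing rate $\Psi(0)$ are
positive.

Let $\bar L=\sup_{t<\ell}L_t$. Mordecki's theorem \cite[Theorem 1]{Mordecki}
states the following when $\Psi(1)>0$. The mean $Ee^{\bar L}$ is finite, the
supremum of $E(se^{L_\tau}-K;\tau<\ell)$ over stopping times is attained by the
threshold $KEe^{\bar L}$, and it equals the right side of (\ref{mord}) below.
Threshold rules in state $j$ correspond to threshold rules for $se^{L_t}$, with
the same rewards. As such a rule is optimal in each problem,
\begin{equation}\label{mord}
\mathcal V(s,j)=E\big(se^{\bar L}/Ee^{\bar L}-K\big)^+ .
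\end{equation}
Zero lies in the support of $\bar L$, so (\ref{mord}) equals $s-K$ exactly when
$s\ge KEe^{\bar L}$. It also gives $\mathcal V(s,j)\le s$. For $i\neq j$ we then
have $s-K<\mathcal V(s,i)=E_ie^{-\rho T}\mathcal V(S_T,j)\le sh_i$ for all $s$.
Thus $h_i\ge1$, and the condition is necessary.

It remains to find the law of $\bar L$. We follow the classical argument for
rational exponents; compare \cite{LM}. By the Wiener--Hopf factorization
\cite[Chapter VI]{Bertoin}, $\bar L$ and $\bar L-L_\ell$ are independent,
nonnegative and infinitely divisible without drift. Put
$\varphi_+(\beta)=Ee^{\beta\bar L}$ and
$\varphi_-(\beta)=Ee^{\beta(L_\ell-\bar L)}$. Their logarithms are continuous and
$o(|\beta|)$ on $\re\beta\le0$ and $\re\beta\ge0$ respectively, and analytic
inside. On the imaginary axis,
\[
\varphi_+\varphi_-=\Psi(0)/\Psi=\Phi\,\Phi_-,
\]
where $\Phi_-$ is formed like $\Phi$ from the zeros with negative real part.
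Therefore $\log\varphi_+-\log\Phi$ and $\log\Phi_--\log\varphi_-$, with branches
vanishing at $0$, join to an entire function that is $o(|\beta|)$. By Liouville's
theorem it is zero, so $\varphi_+=\Phi$. Since $Ee^{\bar L}<\infty$, this extends
to $\re\beta\le1$, and $\beta=1$ gives (\ref{product}). For simple $\beta_n$,
partial fractions show that $\bar L$ has density $\sum_nC_n\beta_ne^{-\beta_ny}$
on $(0,\infty)$. Insert this in (\ref{mord}) to finish. \hfill$\Box$

\begin{rem}
{\rm By Theorem~\ref{regions}(c) and Lemma~\ref{moments}, formula
(\ref{product}) is exact for all small $\e$ when $m=d=1$ and $\chi$ has a unique
minimizer. For two states with $r(1)>0>r(2)$ and $j=2$, the condition $h\ge1$
reads $\rho\le r(1)$, and $\gamma_1=(\rho+q_{12})/r(1)$. This is Case I of
\cite{Zhang}, with the same threshold.}
\end{rem}

\subsubsection*{Example 1 (Bull and Bear Markets).}

Let $d=1$, $g(s)=s$ and $K>0$. Regime $k$ consists of an uptick $(k,+)$ and a
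downtick $(k,-)$, which $\wt Q^k$ interchanges at rate $\la_k$. Let $\wh Q$ move
$(k,\pm)$ to $(l,\pm)$ at rate $\bar q_{kl}$. Take
$f(k,\pm)=\pm\sigma_k\sqrt{\la_k}$ with $\sigma_k>0$, and $b(k,\pm)=\bar b_k$.
Then $a_k=\sigma_k^2$ and $\chi(k,\pm)=\pm\chi_k$, where
$\chi_k=\sigma_k/(2\sqrt{\la_k})$. For $m=2$, the limit is the problem studied in
\cite{GuoZ}.

Here $A_1RA_1u$ and $A_2u$ are constant on regimes, and $A_2RA_1u$ is odd in the
tick. So $\B=0$, and under (A2),
\[
V^\e(x,(k,\pm))=V(x,k)\pm\e\chi_k\,\partial_xV(x,k)
+\e\,E_{x,k}\big(e^{-\rho\tau^*}e^{Y_{\tau^*}}\chi_{\bar\theta_{\tau^*}}\big)+o(\e).
\]
Thus good timing adds the fraction $\e\chi_l$ to the proceeds of a sale in regime
$l$. For small $\e$, sales take place only on downticks.

\subsubsection*{Example 2 (Selling on the Milder Downtick).}

Let $m=d=1$, $\wh Q=0$ and $b=0$. Let $\wt Q$ run through the cycle
$1\to2\to3\to1$ at unit rates. Take
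\[
f=(0.3,\,-0.1,\,-0.2),\quad\rho=0.21,\quad g(s)=s,\quad K=1 .
\]
Then $\chi=(5,-4,-1)/30$. For small $\e$, one sells only in state $2$, and never
in state $3$, where the price falls twice as fast. We find $a_1=0.14/3$ and
$\B=0.002\,\partial_x^3$. For $s=e^x\le1.5$,
\[
V=\frac12\Big(\frac{s}{1.5}\Big)^3,\qquad
U=\Big(0.4+\frac{27}{70}\log\frac{1.5}{s}\Big)V .
\]
For $\e=0.1$, Theorem~\ref{closed} applies with $j=2$, since
$h\approx(1.029,1.006)$. There is one zero of each kind, $\beta_1\approx2.9627$
and $\gamma_1\approx33.403$, and $s^*\approx1.4643$. The theorem gives the value
in state $2$, and the HJB equations below $s^*$ give the other two.

\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
State $i$&1&2&3\\ \hline
Exact value&0.1643&0.1500&0.1548\\ \hline
Expansion (\ref{main})&0.1638&0.1505&0.1549\\ \hline
Limit value&0.1481&0.1481&0.1481\\ \hline
\end{tabular}

\medskip
Table 1. Values at $S_0=1$ for $\e=0.1$
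\end{center}

Now reverse the cycle. From a stationary start, $S_t$ has the same law as before
for each $t$ and $\e$, so all European payoffs keep their values. The operators
$\LL$ and $\B$ are also unchanged. However, $\chi=(4,1,-5)/30$. The selling state
becomes $3$, and the constant $0.4$ in $U$ becomes $0.5$. Hence European values
do not determine the timing premium.

\section{Conclusion}

For two-time-scale Markov chain assets satisfying (A1)--(A3), we found the rate
of convergence of the selling value and, at regular costs, its first-order term.
The limit problem says at which prices to sell, and the Poisson equation of the
fast chain says on which ticks. Both are needed for first-order optimality.

Our results assume an observed chain, an infinite horizon, and coefficients that
do not depend on the prices. Removing these restrictions, and finding the
first-order term at the exceptional costs, are left open.

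\section{Appendix}

\begin{lem}\label{moments}
There is $p>1$ such that, for small $\e$, $1\le q\le p$, and every stopping time
$\tau$,
\[
Ee^{-\rho\tau}w(X_\tau)^q+E\int_0^\infty e^{-\rho t}w(X_t)^q\,dt\le Cw(x)^q .
\]
Moreover, $e^{-\rho t}w(X_t)$ has an integrable supremum and tends to zero almost
surely. The same holds for $Y_t$. In particular, Dynkin's formula holds at every
$\tau\le\infty$ for $C^1$ functions $u$ such that $(|u|+|\A^\e u|)/w$ is bounded.
\end{lem}

\nd{\it Proof.}
By (A2), for some $p>1$ each matrix
$\rho I-\bar Q-\diag_k(p\bar b^n_k+p^2a_k^{nn}/2)$ has its spectrum in the open
right half-plane. Its off-diagonal entries are nonpositive, so its inverse maps
$(1,\dots,1)$ to a positive vector $y_n$. The function
$u=1/\rho+\sum_ny_n(k)e^{px_n}$ satisfies $\LL u=-1-\sum_ne^{px_n}$, and
$|u|_4\le Cw^p$. By (\ref{ptf}), for small $\e$,
\[
cw^p\le\PP u\le Cw^p,\qquad\A^\e\PP u\le-cw^p .
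\]
So $e^{-\rho t}\PP u(X_t,\al_t)+c\int_0^te^{-\rho s}w(X_s)^pds$ is a nonnegative
supermartingale. This gives the bound for $q=p$, and H\"older's inequality gives
it for smaller $q$.

The maximal inequality shows that $N=\sup_te^{-\rho t}w(X_t)^p$ satisfies
$P(N>\la)\le Cw(x)^p/\la$. Thus $N^{1/p}$ is integrable, and
$e^{-\rho t}w(X_t)\le e^{-\rho(1-1/p)t}N^{1/p}$. For $Y_t$, use $u$ in place of
$\PP u$. The last assertion follows by dominated convergence. \hfill$\Box$

\begin{lem}\label{regularity}
Each $V(\cdot,k)$ has a locally Lipschitz gradient, and
$|V|+|\nabla V|+|D^2V|\le Cw$ and $\LL V\le0$ almost everywhere. On $\CC$, $V$ is
of class $C^3$ and $\LL V=0$. If $y\in\Gamma_k$, then
\begin{equation}\label{touch}
0\le V(y+z,k)-G(y+z)\le C|z|^2e^{|z|}w(y).
\end{equation}
\end{lem}

\nd{\it Proof.}
Let $v_s=\phi^-_s*V$ for $0<s\le1$. Since $V$ satisfies (\ref{G}), we have
$|v_s|+|\nabla v_s|\le Cw$ and $D^2v_s\ge-CwI$. By translation invariance, $v_s$
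inherits the supermartingale property of $V$, so $\LL v_s\le0$. Likewise, the
martingale property gives $\LL v_s(x,k)=0$ when $\dist(x,\Gamma_k)>s$.

It follows that $a_k:D^2v_s\le Cw$. As $a_k$ is positive definite and
$D^2v_s\ge-CwI$, we get $|D^2v_s|\le Cw$. Letting $s\to0$ proves the first
sentence, and that $\LL V=0$ almost everywhere on $\CC$. On $\CC_k$, therefore,
$a_k:D^2V(\cdot,k)$ is a linear combination of the components of
$\nabla V(\cdot,k)$ and the functions $V(\cdot,l)$. Two applications of the
interior Schauder estimates give $V(\cdot,k)\in C^3(\CC_k)$.

Finally, $u=V(\cdot,k)-G$ is nonnegative and vanishes at $y$. So
$u(y+z)\le u(y+z)+u(y-z)-2u(y)$, and (\ref{touch}) follows from (\ref{G}) and the
bound on $D^2V$. \hfill$\Box$

\begin{lem}\label{waiting}
Let $i,j\in\M_k$ and $\al_0=i$. Let $T$ be the first time that $\al_t=j$ or
$\al_t\notin\M_k$, and put $Z=X_T-X_0$. Then
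\[
\begin{array}{ll}
Ee^{-\rho T}=1+O(\e^2),\quad& Ee^{-\rho T}Z=\e(\chi(i)-\chi(j))+O(\e^2),\\[3pt]
Ee^{|Z|}=O(1),& E|Z|^2e^{|Z|}=O(\e^2).
\end{array}
\]
\end{lem}

\nd{\it Proof.}
By irreducibility, $P(T>\e^2)\le1-c$ from every state of $\M_k$. So $T/\e^2$ has
an exponential tail, uniformly in $\e$. Since $|Z|\le CT/\e$, all the estimates
except the second follow, and $E(1-e^{-\rho T})|Z|=O(\e^3)$. The process
$X_t+\e\chi(\al_t)$ has the bounded drift $b+\e\wh Q\chi$. Hence
$EZ=\e(\chi(i)-E\chi(\al_T))+O(\e^2)$. It remains to note that
$P(\al_T\ne j)\le C\,ET=O(\e^2)$. \hfill$\Box$

\medskip
For stopping times $\tau^\e$ and initial points $(x^\e,i)$, define measures on
$\rr^d\times\{1,\dots,m\}$ by
\[
\omega^\e(u)=E\int_0^{\tau^\e}e^{-\rho t}u(X_t,\theta_t)\,dt,\qquad
\pi^\e(u)=Ee^{-\rho\tau^\e}u(X_{\tau^\e},\theta_{\tau^\e}).
\]
Define $\omega^*$ and $\pi^*$ in the same way from $(Y_t,\bar\theta_t)$ and
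$\tau^*$, starting at $(x,k)$. The next lemma uses Theorem~\ref{rate} and
(\ref{upper}), but not Theorem~\ref{expansion}.

\begin{lem}\label{measures}
Let $K$ be regular at $(x,k)$ and $i\in\M_k$. If $x^\e\to x$ and
$J^\e(x^\e,i,\tau^\e)\to V(x,k)$, then $\omega^\e\Rightarrow\omega^*$ and
$\pi^\e\Rightarrow\pi^*$ weakly.
\end{lem}

\nd{\it Proof.}
The process $X_t+\e\chi(\al_t)$ has bounded drift, and its martingale part has a
bounded variance rate. So $\sup_{t\le t_0}|X_t|$ is tight for each $t_0$. Because
of the discounting, both families of measures are tight. Let $(\omega,\pi)$ be a
limit point. Dynkin's formula for $\PP u$ and (\ref{ptf}) give
\begin{equation}\label{adjoint}
\pi(u)=u(x,k)+\omega(\LL u),\qquad u\in C_c^\infty .
\end{equation}
By (\ref{upper}), $\pi^\e(V-G)\to0$. So $\pi$ is carried by $\Gamma$.

We first compare total masses. For every real $s$,
\[
J^\e(x^\e,i,\tau^\e)-s\,\pi^\e(1)\le V^\e_{K+s}(x^\e,i).
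\]
By Theorem~\ref{rate}, $-\pi(1)$ is thus a subgradient of $K'\mapsto V_{K'}(x,k)$
at $K$. So is $-\pi^*(1)$. Regularity gives $\pi(1)=\pi^*(1)$. Both pairs satisfy
$\rho\,\omega(1)+\pi(1)=1$, and hence $\omega(1)=\omega^*(1)$.

Next we show that $\omega\ge\omega^*$. Let $\xi\ge0$ be continuous with compact
support. For $r>0$, let $\sigma_r$ be the exit time of $(Y_t,\bar\theta_t)$ from
\[
\CC^r=\{(y,l):\dist(y,\Gamma_l)>r,\ |y|<1/r\}.
\]
Fix $r<1/2$ and put
$u(y,l)=E_{y,l}\int_0^{\sigma_r}e^{-\rho t}\xi(Y_t,\bar\theta_t)dt$. This function
is bounded and vanishes outside $\CC^r$. By the Markov property and $\xi\geq0$,
\[
u(y,l)\le E_{y,l}\Big(\int_0^{t_0}e^{-\rho t}\xi(Y_t,\bar\theta_t)dt
+e^{-\rho t_0}u(Y_{t_0},\bar\theta_{t_0})\Big),\qquad t_0>0 .
\]
For $0<s<r$, the same inequality holds for $u_s=\phi^-_s*u$ and
$\xi_s=\phi^-_s*\xi$. Letting $t_0\to0$ gives $\LL u_s\ge-\xi_s$. The function
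$u_s$ belongs to $C_c^\infty$ and vanishes on $\Gamma$. So (\ref{adjoint}) yields
\[
\omega(\xi_s)\ge u_s(x,k)\ge
E_{x,k}\int_0^{\sigma_{2r}}e^{-\rho t}\xi_s(Y_t,\bar\theta_t)\,dt .
\]
The second inequality holds because a path in $\CC^{2r}$ stays in $\CC^r$ when it
is shifted by at most $s$. By quasi-left-continuity, $\sigma_{2r}\uparrow\tau^*$
as $r\downarrow0$. Let $s\to0$ and then $r\to0$ to obtain
$\omega(\xi)\ge\omega^*(\xi)$.

Since the total masses agree, $\omega=\omega^*$. The pair $(\omega^*,\pi^*)$ also
satisfies (\ref{adjoint}), and therefore $\pi=\pi^*$. \hfill$\Box$

\end{document}
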